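# Locally Private Defective Coloring with $\tilde O(\chi^2)$ Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge differential privacy forces every nontrivial vertex coloring to be defective. Existing private algorithms size their palettes by the maximum degree or the arboricity, so they can use nearly $n$ colors on a bipartite graph. We show that the chromatic number $\chi$ can take the place of these parameters, even without a trusted curator.

For $0<\epsilon\le1$, we give an interactive protocol with pure $\epsilon$-local edge differential privacy. With high probability, it colors any $n$-vertex graph with $O(\chi^2\log n/\log\log n)$ colors and maximum defect $\operatorname{polylog}(n)/\epsilon^2$. It does not need to know $\chi$, but it is not computationally efficient.

We also prove that the square is necessary in this model. Suppose $k$ lies between a large constant and a small fixed power of $n$. Then coloring $k$-colorable graphs with defect $D$ requires $\Omega(k^2/(D+\log k))$ colors, regardless of the number of rounds or the amount of computation.

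## 1 Introduction

A vertex coloring divides a graph into groups without internal conflicts. When the edges record sensitive relationships, a proper coloring discloses private information, because it certifies that two vertices of the same color are not adjacent. Private algorithms therefore allow a *defect*: each vertex may share its color with a few neighbors [CRSV24].

Xie, Wu, Nguyen and Srinivasan [XWNS26] ask how small the palette and the defect can be made together. Their algorithms start from a random coloring and let vertices resample their colors. They use about $\Delta/\log n$ colors, where $\Delta$ is the maximum degree, as does the random coloring of [CRSV24]. On a balanced complete bipartite graph this is $\Theta(n/\log n)$ colors, although two would suffice.

These algorithms hardly need a curator. Once $\Delta$ is estimated from individually noised degrees, each vertex acts only on its own adjacency list and on public messages. This is the *local* model of edge privacy. We ask how close to the chromatic number an algorithm in this model can come.

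The main difficulty is accuracy. Suppose we approximate the adjacency matrix of a graph of degree $d$ with spectral error $\sqrt d$. A coloring computed from this approximation may have $\sqrt d$ conflicts per vertex. Recursing inside the color classes lowers the defect, but every level multiplies the palette by $\chi$.

**Our Contributions.** We show that the correct exponent of $\chi$ in the local model is two. Throughout, privacy is pure, $0<\epsilon\le 1$, and computation is unrestricted.

- We give a local protocol that colors every graph with $O(\chi^2\log n/\log\log n)$ colors and defect $\operatorname{polylog}(n)/\epsilon^2$, with high probability. Alternatively, it achieves defect $O(\log n)$ with $\chi^2\operatorname{polylog}(n)/\epsilon^2$ colors (Theorems 3.3 and 3.4).
- We prove that defect $D$ on $k$-colorable graphs requires $\Omega(k^2/(D+\log k))$ colors in the local model. This holds for large $k$ and $n\ge k^b$, where $b$ is an absolute constant (Theorem 4.1).
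- In this range of $k$, for constant $\epsilon$ and polylogarithmic defect, the two bounds match up to polylogarithmic factors in $n$. A trusted curator needs only $k\operatorname{polylog}(n)$ colors (Remark 1), so the square is a cost of locality.

Our protocol builds a sequence of colorings with at most $\chi$ colors each. Each one may have many conflicts, but it is chosen to avoid the edges on which earlier colorings often failed. Two random members of the sequence then have few conflicts in common, and we use their product.

The lower bound tracks how much the transcript reveals about a planted coloring. One message changes this quantity only slightly. We show that one range of values is exponentially unlikely after every transcript, and that a successful protocol would have to cross this range.

### 1.1 Related Work

Table 1 lists the closest results. Christiansen, Rotenberg, Steiner and Vlieghe [CRSV24] also prove that, for constant $\epsilon$, a palette of size $C<n$ forces defect $\Omega(\log n/(\log C+\log\Delta))$ whenever the defect is below $\Delta$. Dhulipala et al. [DHL+25] use a palette depending on the arboricity $\alpha$, which can be linear in $n$ for bipartite graphs.

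**Table 1: Comparison with earlier algorithms.** Unlike ours, the earlier algorithms are efficient.

| Method | Defect | Palette |
|---|---|---|
| [CRSV24] | $O(\log n)$ | $O(\Delta/\log n+1/\epsilon)$ |
| [XWNS26] | $O(\log n/\epsilon)$ | $O(\Delta/\log n+1/\epsilon)$ |
| [DHL+25], as reported in [XWNS26] | $O(\log n/\epsilon)$ | $O(1+\alpha\epsilon/\log n)$ |
| Theorem 3.4 | $\operatorname{polylog}(n)/\epsilon^2$ | $O(\chi^2\log n/\log\log n)$ |
| Theorem 3.4 | $O(\log n)$ | $\chi^2\operatorname{polylog}(n)/\epsilon^2$ |

We use the local model as defined in [DLR+22]. Interactive lower bounds in this model were first proved for triangle counting [ELRS23].

Our protocol needs a spectral approximation as a subroutine. Related cut and spectral approximations are known with a curator [EKKL20, FLP+26, EKK+26], and we follow that work in improving a public hypothesis with Gaussian queries. We also draw on the noisy power method [HP14], query release by random projection [Nik23], and dyadic decompositions from continual release [DNPR10, CSS11]. We obtain pure privacy through a likelihood envelope, a device used for query release by Fitzsimons [Fit26].

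The square corresponds to the Kesten–Stigum threshold for planted coloring, predicted to be a computational barrier in [DKMZ11]. Our lower bound adapts two known ideas: deriving belief propagation equations in nearly product states [CP19], and obstructing gradual algorithms with a forbidden interval [Gam21].

## 2 Preliminaries

### 2.1 Privacy and Probability Tools

The vertex set $V=[n]$ is public. Two graphs are *neighbors* if they differ in one edge. A mechanism is *$\epsilon$-edge private* if the probability of each output event changes by a factor of at most $e^\epsilon$ between neighbors.

**Definition 2.1 (Local protocol).** A protocol has a bounded, but arbitrarily large, number of steps. In each step, the public transcript, including public coins, determines a vertex $v$ and a randomized map. The vertex applies this map to its adjacency list $N(v)$ and publishes the result. The output is a function of the transcript. The protocol is *$\epsilon$-LEDP* (locally edge differentially private) if the whole transcript is $\epsilon$-edge private.

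We use the Laplace mechanism and adaptive composition [DR14], Chernoff bounds, and Pinsker's inequality $\|\mu-\nu\|_1^2\le2\,\mathrm{KL}(\mu\|\nu)$. A chi-square variable with $r$ degrees of freedom lies in $[r/2,2r]$ except with probability $e^{-\Omega(r)}$. We also need two published results.

**Lemma 2.2 ([BG99]).** If $\xi$ is a standard Gaussian vector and $F$ is Lipschitz, then
$$\mathbb E\exp\Big(\inf_z\{F(z)+|z-\xi|^2/2\}\Big)\le\exp(\mathbb EF(\xi)).$$

**Lemma 2.3 ([LR15, Theorem 5.2]).** Let an $n$-vertex graph have independent edges, each of probability at most $d/n$, where $d\ge\log n$. With probability at least $1-1/n$, its adjacency matrix satisfies $\|A-\mathbb EA\|=O(\sqrt d)$.

The next lemma provides nearly Gaussian noise under pure privacy.

**Lemma 2.4.** Let $g_1,\dots,g_n\in\mathbb R^r$ have length at most $1$, and let $s\ge20\sqrt{\log n}/\epsilon$. There is a mechanism on $x\in\{0,1\}^n$ that is $\epsilon$-private under a change of one coordinate and ignores the coordinates with $g_u=0$. Its output is within total variation distance $n^{-49}$ of $\sum_ux_ug_u+s\xi$.

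*Proof.* Let $\phi_x$ be the density of $\sum_ux_ug_u+s\xi$. Sample from the density
$$Z_x^{-1}\max_{x'\in\{0,1\}^n}e^{-\epsilon\|x-x'\|_1/2}\phi_{x'},$$
where $Z_x$ is the normalizer. Changing one coordinate changes both the maximum and $Z_x$ by a factor of at most $e^{\epsilon/2}$. If $g_u=0$, neither depends on $x_u$.

The density is at least $\phi_x/Z_x$, so the total variation distance is at most $\log Z_x$. For $y=x'-x$, put $h_y=\sum_uy_ug_u/s$. Then
$$Z_x=\mathbb E\exp\max_y\big\{\langle\xi,h_y\rangle-|h_y|^2/2-\epsilon\|y\|_1/2\big\}.$$
Let $F(z)=\max_y\{\langle z,h_y\rangle-\epsilon\|y\|_1/2\}$. The exponent above is at most $\inf_z\{F(z)+|z-\xi|^2/2\}$. Lemma 2.2 gives
$$\log Z_x\le\mathbb EF(\xi)\le\sum_u\mathbb E\big(|\langle\xi,g_u\rangle|/s-\epsilon/2\big)_+\le ne^{-\epsilon^2s^2/8}\le n^{-49}.\qquad\blacksquare$$

### 2.2 Defective Coloring

**Definition 2.5.** The *defect* of a vertex is the number of its neighbors that have its color. A coloring is *$(C,D)$-defective* if it uses at most $C$ colors and every defect is at most $D$.

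### 2.3 Notation

Logarithms are natural unless marked, and $n$ is sufficiently large. We put $\ell=\lceil\log_2n\rceil$. The notation $\tilde O$ hides fixed powers of $\log n$. We write $|x|$ for Euclidean length, $\|X\|$ for operator norm, and $\|X\|_F$ for Frobenius norm.

For $m\times m$ matrices with $m\le n$, define
$$\tau(X)=\operatorname{tr}(X)/m,\qquad\|X\|_{(a)}=\tau\big((X^\top X)^{a/2}\big)^{1/a}.$$
These norms increase with $a$, satisfy Hölder's inequality, and do not increase under multiplication by an orthogonal projection. Also $\|X\|\le2\|X\|_{(2\ell)}$.

## 3 Private defective coloring

### 3.1 Spectral sketching algorithm

The subroutine receives a public set $U$ of $m$ vertices and a public set $W$ of pairs in $U$. Let $A$ be the $m\times m$ adjacency matrix of the edges in $W$, and let $e(W)$ be their number. Write $A[S]$ for $A$ with the rows and columns outside $S$ set to zero. The subroutine discards a few vertices and approximates $A$ on the rest.

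Given a privacy budget $\epsilon_0\le1$, set
$$\delta=\log^{-4}n,\quad\gamma=(4096\ell)^{-2},\quad\eta=\frac{\gamma}{8\ell},\quad\theta=\frac1{64\sqrt\ell},$$
$$R=\Big\lceil\frac{4\log n}{\eta}\Big\rceil,\quad B=\frac{2\ell R}\delta,\quad\epsilon_1=\frac{\epsilon_0}{2R(\ell+1)^2+2}.$$
The subroutine maintains a set $S$, a symmetric matrix $\hat A$ supported on $S\times S$, and a scale $\lambda$. All three are public.

**Noisy products.** Let $Z$ be a public $m\times r$ matrix supported on the rows in $S$. Shorten any row longer than $2\sqrt{8Br}$ to that length. Each $v\in S$ applies Lemma 2.4 to its adjacency list, with
$$g_u=\frac{Z_u\,\mathbf 1\{uv\in W\}}{2\sqrt{8Br}},\qquad s=\frac{\theta\lambda}{2\sqrt{8Br}}.$$
Each message is $\epsilon_1$-private whenever
$$\lambda\ge\lambda_{\min}:=2560\sqrt{8Br\ell\log n}/\epsilon_1.$$
Up to the error in Lemma 2.4, the rescaled messages form $A[S]Z/\lambda+\theta\Xi$. Here $\Xi$ has independent standard Gaussian entries on the rows in $S$.

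Put $Q=(A[S]-\hat A)/\lambda$. Given public sets $S=S_0\supseteq S_1\supseteq\cdots$ with coordinate projections $P_t$, define
$$z_0=P_0\xi_0,\qquad y_t=Qz_{t-1}+\theta P_0\xi_t,\qquad z_t=P_ty_t,\tag{1}$$
where the $\xi_t$ are independent standard Gaussian vectors. Since $\hat A$ is public, $t$ noisy products generate $r$ independent copies of $y_t$, provided that no row is shortened.

> **Algorithm 1: Sketch$(U,W,\epsilon_0)$**
>
> 1. Each $v\in U$ publishes $\tilde d_v=\deg_A(v)+\mathrm{Lap}(1/\epsilon_1)+20\log n/\epsilon_1$.
> 2. Put $d^*=\frac2{\delta m}\sum_v\tilde d_v$ and $S=\{v:\tilde d_v\le d^*\}$. Let $d$ be $\lceil d^*\rceil$ truncated to $[1,n]$.
> 3. Set $r=\lceil c_0d\log n\rceil$ for a large constant $c_0$. Set $\hat A=0$ and $\lambda=d$.
> 4. While $\lambda>\lambda_{\min}$:
>    - (a) For $t=1,\dots,\ell$, generate $r$ fresh copies of $y_t$. Let $S_t$ consist of the vertices of $S_{t-1}$ whose empirical second moment is at most $4B$.
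>    - (b) Generate $r$ fresh copies of $z_\ell$ as the columns of $Z$. Obtain their noisy product $Z'$.
>    - (c) Consider the adjacency matrices $A'$ of graphs on $S$ with maximum degree at most $d$ and $\|A'-\hat A\|\le2\lambda$. Choose one minimizing $\|A'Z/\lambda-Z'\|_F$. If there is none, take $A'=\hat A$.
>    - (d) Set $\hat A\gets P_\ell((1-\eta)\hat A+\eta A')P_\ell$, $\;S\gets S_\ell$, and $\lambda\gets(1-\eta/4)\lambda$.
> 5. Output $(S,\hat A,\lambda)$.

#### 3.1.1 Privacy Analysis

**Lemma 3.1.** Changing an edge in $W$ changes the transcript density of Algorithm 1 by a factor of at most $e^{\epsilon_0}$. Changing any other edge has no effect.

*Proof.* Since $d\le n$ and $\lambda_{\min}\ge1$, there are at most $R$ iterations. Each uses at most $(\ell+1)^2$ noisy products. The endpoints of an edge therefore send at most $2R(\ell+1)^2+2$ messages in total. Each message is $\epsilon_1$-private and depends only on pairs in $W$. ∎

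#### 3.1.2 Utility Analysis

**Lemma 3.2.** With probability at least $1-n^{-10}$, the output satisfies
$$|U\setminus S|\le\delta m,\qquad\|A[S]-\hat A\|\le2\lambda,\qquad\lambda=\tilde O\Big(\epsilon_0^{-1}\sqrt{e(W)/m}+\epsilon_0^{-2}\Big).$$

*Proof.* We analyze exact Gaussian messages without shortening, and check that no row needs shortening. By Lemma 2.4, using exact Gaussians costs at most $n^{-40}$ in probability. We assume that all Laplace variables have magnitude at most $20\log n/\epsilon_1$, and that all chi-square variables below are within a factor of two of their means. There are $n^{O(d)}$ of the latter, so a large $c_0$ gives the claimed probability.

Step 2 discards at most $\delta m/2$ vertices. The remaining degrees are at most $d$, and $d=\tilde O(e(W)/m+1/\epsilon_0)$. This gives the bound on the final $\lambda\le\lambda_{\min}$. We prove the invariant
$$\|Q\|_{(2\ell)}\le1,$$
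which holds initially and implies the spectral bound. Assume it at the start of an iteration. By Hölder's inequality, any product of projections and at most $\ell$ copies of $Q$ has $(2)$-norm at most $1$.

*Few vertices are discarded.* Expanding (1) gives $\mathbb E|y_t|^2\le m(1+t\theta^2)\le2m$. A vertex discarded in step 4(a) has variance at least $2B$, so at most $m/B$ vertices are discarded for each $t$. Over all iterations this totals at most $\delta m/2$. A retained vertex has variance at most $8B$, so no row needs shortening.

*The fitted graph is accurate in the sampled directions.* Put
$$M=P_\ell QP_{\ell-1}Q\cdots P_1Q,\qquad F=(A[S]-A')/\lambda,\qquad\Gamma=F-Q.$$
The matrix $A[S]$ is a candidate in step 4(c). Hence $\|\Gamma\|\le2$, $\|F\|\le4$, and
$$\|FZ\|_F^2\le4\theta^2\|\Xi\|_F^2\le8\theta^2mr.$$
Given the sets $S_t$, the columns of $Z$ are independent centered Gaussians with covariance at least $MM^\top$. There are at most $(n+1)^{2d}$ possible rows $f$ of $F$, and the chi-square bound gives $|fZ|^2\ge(r/2)|fM|^2$ for all of them. Therefore $\|FM\|_{(2)}\le4\theta\le1/8$.

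*The error decreases.* In units of the old $\lambda$, the new error is $P_\ell(Q+\eta\Gamma)P_\ell$. We show that its $(2\ell)$-norm is at most $1-\eta/4$, which restores the invariant.

Suppose first that $\tau(P_\ell Q^{2\ell})\le1-\gamma$. Jensen's inequality in an eigenbasis of $P_\ell QP_\ell$ gives $\tau((P_\ell QP_\ell)^{2\ell})\le1-\gamma$. The new norm is then at most $1-\gamma/(2\ell)+2\eta=1-2\eta$.

Otherwise $\tau(Q^{2\ell})>1-\gamma$, and $\|(I-P_j)Q^\ell\|_{(2)}\le\sqrt\gamma$ for every $j$. We have
$$Q^\ell-M=\sum_{j=1}^{\ell}P_\ell Q\cdots P_{j+1}Q\,(I-P_j)Q^j.$$
Multiply on the right by $Q^\ell$ and apply $\tau$. By cyclicity, each term pairs $(I-P_j)Q^\ell$ with a product containing $\ell$ copies of $Q$. Each term is thus at most $\sqrt\gamma$, and $\tau(MQ^\ell)\ge1-\gamma-\ell\sqrt\gamma$. It follows that
$$\|M-Q^\ell\|_{(2)}^2\le4\ell\sqrt\gamma=2^{-10},\qquad\|FQ^\ell\|_{(2)}\le\tfrac18+\tfrac4{32}=\tfrac14.$$
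Consequently
$$\tau(Q^{2\ell-1}\Gamma)=\tau(Q^{\ell-1}FQ^\ell)-\tau(Q^{2\ell})\le-\tfrac12.$$
Expanding the power and applying Hölder's inequality to the higher-order terms gives
$$\tau\big((Q+\eta\Gamma)^{2\ell}\big)\le1-\ell\eta+(4\ell\eta)^2\le1-\ell\eta/2.$$
Taking the $2\ell$-th root completes the proof. ∎

### 3.2 Product coloring algorithm

Algorithm 2 records how often each *pair* of vertices has been monochromatic. These counters are public, since they do not distinguish edges from non-edges. If few edges have large counters, their sketches are very accurate, and the next coloring avoids almost all of them.

A *dyadic interval* is a set $\{a2^i+1,\dots,(a+1)2^i\}\subseteq[n]$. Each time lies in at most $\ell+1$ dyadic intervals, and each prefix of $[n]$ is a disjoint union of at most $\ell+1$ of them. For a large constant $c_1$, put
$$J=\Big\lceil\frac{c_1\log n}{\log\log n}\Big\rceil,\qquad\epsilon_0=\frac{\epsilon}{J((\ell+1)^2+1)}.$$
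The threshold $D_0=\tilde O(\epsilon^{-2})$ is fixed in the analysis.

> **Algorithm 2: Locally private coloring**
>
> Start with $U=V$. Run up to $J$ phases, stopping if $U$ becomes empty. In each phase:
>
> 1. Give every pair in $U$ a counter equal to zero.
> 2. For $t=1,\dots,n$:
>    - (a) Partition $\{1,\dots,t-1\}$ into at most $\ell+1$ dyadic intervals. Call the sketches made for these intervals in this phase *active*. Let $U_t$ be the set of vertices of $U$ retained by all active sketches.
>    - (b) Choose a coloring $\varphi_t$ of $U_t$ with the fewest colors such that $\sum_a\mathbf 1_a^\top\hat A\mathbf 1_a\le2\lambda|U|$ for every active sketch $(S,\hat A,\lambda)$. Here $\mathbf 1_a$ is the indicator of color class $a$. If there is no such coloring, choose any.
>    - (c) Increment the counter of every pair in $U_t$ that is monochromatic under $\varphi_t$.
>    - (d) For each dyadic interval $I$ ending at $t$ and each $0\le j\le\ell$, let $W_{j,I}$ be the set of pairs whose counter reached $2^j$ during $I$. Run Sketch$(U,W_{j,I},\epsilon_0)$.
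> 3. Draw $t,t'\in[n]$ independently and uniformly. Tentatively color $U_t\cap U_{t'}$ by $(\varphi_t,\varphi_{t'})$, using a fresh palette.
> 4. Each tentatively colored vertex publishes its defect plus $\mathrm{Lap}(2/\epsilon_0)$. If the result is at most $D_0$, the vertex keeps its color and leaves $U$.
>
> Color any remaining vertices arbitrarily.

#### 3.2.1 Privacy Analysis

**Theorem 3.3.** Algorithm 2 is $\epsilon$-LEDP.

*Proof.* Fix a transcript and a pair $e$. The transcript determines all sets $W_{j,I}$. In one phase, the counter of $e$ reaches each value $2^j$ at most once, so $e$ belongs to at most $(\ell+1)^2$ of these sets. By Lemma 3.1, each contributes at most $\epsilon_0$ to the log-likelihood ratio, and the other sketches contribute nothing. Step 4 contributes at most $\epsilon_0$. The total over $J$ phases is at most $\epsilon$. ∎

#### 3.2.2 Utility Analysis

**Theorem 3.4.** On every $n$-vertex graph of chromatic number $\chi$, with probability $1-O(1/n)$, Algorithm 2 uses
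$$O\Big(\chi^2\frac{\log n}{\log\log n}\Big)$$
colors and has maximum defect $\tilde O(\epsilon^{-2})$. Post-processing gives $\tilde O(\chi^2/\epsilon^2)$ colors and maximum defect $O(\log n)$, with the same probability.

*Proof.* Except with probability $n^{-5}$, every sketch satisfies Lemma 3.2 and every noise in step 4 has magnitude at most $40\log n/\epsilon_0$. Consider a phase with $|U|=m$ whose sketches all succeed.

*Each coloring has at most $\chi$ colors.* For any coloring of $U_t$ and any active sketch,
$$\Big|\sum_a\mathbf 1_a^\top(A-\hat A)\mathbf 1_a\Big|\le2\lambda\sum_a|\mathbf 1_a|^2\le2\lambda m.$$
Every proper coloring therefore passes the test in step 2(b), so $\varphi_t$ uses at most $\chi$ colors. The same inequality bounds the number of edges of an active $W_{j,I}$ that are monochromatic under $\varphi_t$ by
$$2\lambda m=\tilde O\Big(\epsilon^{-1}\sqrt{m\,e(W_{j,I})}+\epsilon^{-2}m\Big).\tag{2}$$

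*The colorings share few conflicts.* Let $\Phi$ be the sum of the squared final counters over the edges of $G[U]$. Every pair in $W_{j,I}$ has final counter at least $2^j$, so
$$4^je(W_{j,I})\le\Phi.\tag{3}$$
Incrementing a counter $c$ raises its square by $2c+1$. Just before the increment at time $t$, a pair with counter $c$ lies in one active $W_{j,I}$ for each $j$ with $2^j\le c$. These values $2^j$ sum to at least $c$.

There are at most $(\ell+1)^2$ active sketches, and $2^j\le2n$. By (2) and (3), the sum of squared edge counters increases at time $t$ by at most
$$m^2+2\sum_{\text{active }(j,I)}2^j\,\tilde O\Big(\epsilon^{-1}\sqrt{m\,e(W_{j,I})}+\epsilon^{-2}m\Big)=\tilde O\big(\epsilon^{-1}\sqrt{m\Phi}+\epsilon^{-2}mn\big).$$
Summing over $t$ gives $\Phi\le\tilde O(\epsilon^{-1}n\sqrt{m\Phi}+\epsilon^{-2}mn^2)$. Hence
$$\Phi\le\Lambda mn^2$$
for some $1\le\Lambda=\tilde O(\epsilon^{-2})$ that depends only on $n$ and $\epsilon$.

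*Most vertices finish.* The expected number of edges monochromatic under both $\varphi_t$ and $\varphi_{t'}$ is exactly $\Phi/n^2\le\Lambda m$. With probability at least $1-1/\log n$, there are at most $\Lambda m\log n$ such edges. In that case, at most $m/\log n$ vertices have tentative defect above $2\Lambda\log^2n$. Also, at most $2(\ell+1)^2\delta m\le m/\log n$ vertices lie outside $U_t\cap U_{t'}$. With
$$D_0=2\Lambda\log^2n+40\log n/\epsilon_0,$$
at most $2m/\log n$ vertices remain in $U$.

The probability that the random choice fails in at least $J/2$ phases is at most $2^J(\log n)^{-J/2}\le n^{-2}$. Otherwise $U$ becomes empty, since $n(2/\log n)^{J/2}<1$. The palettes of different phases are disjoint, so the output is $(J\chi^2,2D_0)$-defective.

Finally, split every color into $\lceil2D_0\rceil$ subcolors, assigned independently and uniformly. Every expected defect is then at most $1$, and a Chernoff bound gives maximum defect $O(\log n)$. ∎

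**Remark 1.** A trusted curator who knows that $\chi\le k$ can replace steps 1–3 by the exponential mechanism [DR14] over all $k$-colorings of $U$, scored by the number of monochromatic edges. With budget $\epsilon_0$, this leaves $\tilde O(m/\epsilon)$ such edges with high probability. The same peeling then gives $Jk$ colors and defect $\tilde O(1/\epsilon)$. The next section shows that local protocols cannot match this dependence on $k$.

## 4 A matching lower bound

**Theorem 4.1.** There are absolute constants $c>0$, $b$ and $k_0$ with the following property. Let $k\ge k_0$, $n\ge k^b$ and $\epsilon\le1$. Suppose an $\epsilon$-LEDP protocol outputs a $(C,D)$-defective coloring with probability at least $1/2$ on every $k$-colorable $n$-vertex graph of maximum degree at most $k^2$. Then
$$C\,(D+\log k)\ge ck^2.$$

For $n=k^b$ and defect $O(\log n)$, the bound is $\Omega(k^2/\log n)$. Thus the palette size of [CRSV24, XWNS26] is optimal for local protocols on this class, although its graphs are $k$-colorable.

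Put $q=\lfloor k/3\rfloor$. By padding with isolated vertices, we may assume $n=q^b$. Set
$$d=c_2q^2,\qquad p=d/n,\qquad K=n/d^{10}.$$
We choose $c_2$ small, then the integer $b$ large, and then $q$ large. Implicit constants do not depend on $c_2$ or $b$. Suppose, for a contradiction, that
$$C(D+\log q)\le d/256.\tag{4}$$

We write $\mathrm{negl}$ for a quantity of magnitude at most $q^{O(1)}n^{-\Omega(1)}$. By choosing $b$ large, we can make it smaller than any fixed inverse power of $q$. An event is *rare* if it has probability $e^{-\Omega(q)}$. All variables whose expectations we estimate in Section 4.2 are bounded by $n^{O(1)}$, so rare events contribute negligibly.

### 4.1 The hard distribution

A *configuration* $\omega=(\sigma,H,Y)$ consists of labels $\sigma\in[q]^n$ and two disjoint edge sets, the *hidden* edges $H$ and the *marked* edges $Y$. We write $H(u)$ and $Y(u)$ for the corresponding neighborhoods. The protocol receives $G=H\cup Y$, and the marks are used only in the analysis. Let
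$$\mu(\omega)\propto n^{-|Y|}\prod_{uw\in H}p\,\kappa(\sigma_u,\sigma_w),\qquad\kappa(a,a')=1-\beta\mathbf 1\{a=a'\},\qquad\beta=1-1/q.$$
A *move* changes one label or the state of one pair.

Call a function $L(G)=\prod_vf_v(N(v))$ *admissible* if all $f_v$ are positive and changing one edge changes $L$ by a factor of at most $e$. Put $\mu_L\propto\mu L$. The likelihood of a transcript prefix is almost surely admissible, with $f_v$ the product of the densities of the messages of $v$. The posterior of $\omega$ is then $\mu_L$.

Call a distribution *tame* if it is proportional to $h\mu_L$, where $L$ is admissible and a move changes $h>0$ by a factor of at most $2$. Under a tame distribution, adding a hidden edge multiplies the probability by a factor between $\Omega(p/q)$ and $O(p)$. Adding a marked edge multiplies it by $\Theta(1/n)$. This has three consequences.

- Even given $(\sigma,Y)$, the set $H$ is stochastically dominated by independent edges of probability $O(p)$. In particular, $H(v)=\emptyset$ has conditional probability at least $e^{-O(d)}$.
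- The set $Y$ is dominated by independent edges of probability $O(1/n)$, and each pair is marked with probability $\Theta(1/n)$.
- For a suitable $\Delta_0=O(d)$, it is rare that $H$ or $Y$ has a degree above $\Delta_0/2$. For $H$, this also holds given $(\sigma,Y)$.

For small $c_2$ we have $\Delta_0\le k^2$. Call $\omega$ *good* if $H$ and $Y$ have maximum degree at most $\Delta_0/2$, each label occurs $n/q\pm n^{2/3}$ times, and
$$\|A_H-p\mathbf 1\mathbf 1^\top\|\le c_3\sqrt d$$
for a suitable absolute constant $c_3$.

**Lemma 4.2.** With probability $1-o(1)$ under $\mu$, the configuration is good and $G$ is $k$-colorable. With the same probability, every set of $s=\lceil n/C\rceil$ vertices spanning at most $Ds/2$ edges has at least $s/2$ vertices with a common label.

*Proof.* Let $M(\sigma)$ count the pairs with equal labels. Summing over edges gives $\mu(\sigma)\propto e^{-aM(\sigma)}$ for some $0\le a\le p$. We always have $M\ge n^2/(2q)-n/2$, while the mean of $M$ under uniform labels is at most $n^2/(2q)$. Jensen's inequality gives $\mu(\sigma)\le e^{d/2}q^{-n}$. A Chernoff bound now shows that the labels are balanced.

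Fix balanced labels. The pairs are independent, and each is hidden with probability $p\kappa(1-O(p))$. Thus $\|\mathbb EA_H-p\mathbf 1\mathbf 1^\top\|=O(d/q)=O(\sqrt d)$, and Lemma 2.3 gives the spectral condition.

Each label class induces a binomial random graph of mean degree at most $1/2$. Such a graph has a component with two cycles with probability $O(q/n)$. Hence all $q$ classes are $3$-colorable with probability $1-o(1)$.

If no label occupies half of an $s$-set, that set contains at least $s^2/4$ pairs with different labels. Its expected number of edges is at least $ps^2/8$. By (4), $Ds/2\le ps^2/16$ and $ps\ge256\log q$. Since $C\le q^2$, the union bound over all such sets is at most $(eC)^se^{-ps^2/64}=o(1)$. ∎

We measure the information about the labels by
$$i_L(\omega)=\log\big(q^n\mu_L(\sigma\mid Y)\big).$$

**Lemma 4.3.** A move changes $i_L$ by $O(d)$. If two admissible functions differ in only one factor $f_v$, their information functions differ by $O(d)$. For $L=1$ and good $\omega$, we have $i_L(\omega)\le O(d^2)$.

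*Proof.* Let $w_L(\sigma,Y)$ be the unnormalized weight, summed over $H$. Up to a factor $e^{O(d)}$, it equals the contribution of the configurations with $H(v)=\emptyset$. That contribution does not depend on $\sigma_v$, and replacing $f_v$ multiplies it by a factor depending only on $Y$. Marking a pair multiplies $w_L(\sigma,Y)$ by $\Theta(1/n)$ for every $\sigma$. This proves the first two claims.

For the last claim, $w_1(\sigma,Y)=n^{-|Y|}\prod_{uw\notin Y}(1+p\kappa(\sigma_u,\sigma_w))$. The omitted factors have product at most $e^{p|Y|}=e^{O(d^2)}$. Now apply the Jensen argument of Lemma 4.2. ∎

### 4.2 A forbidden amount of information

**Lemma 4.4.** For every admissible $L$, the set
$$\mathcal B_L=\{\text{good }\omega:\ |i_L(\omega)-K|\le d^2\}$$
satisfies $\mu_L(\mathcal B_L)<e^{-\sqrt n}$.

*Proof.* Suppose not. We construct a nearly product distribution concentrated near $\mathcal B_L$. Its label biases satisfy a recursion that contracts when $d\ll q^2$. This forces its information to be much smaller than $K$.

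**Step 1: a nearly product distribution.** Let $X_w=(\sigma_w,H(w),Y(w))$, replaced by a special symbol if either set has more than $\Delta_0/2$ elements. This variable has at most $e^{d^2}/2$ possible values. For a distribution $\nu$, let $\nu_w$ be the law of $X_w$, and let $\bar\nu_w$ be the equal mixture of $\nu_w$ and the uniform law. Let $\operatorname{dist}(\omega)$ be the number of moves from $\omega$ to $\mathcal B_L$. Choose $\nu$ to minimize
$$\mathcal F(\nu)=\mathrm{KL}(\nu\|\mu_L)+n^{-1/4}\,\mathbb E_\nu\operatorname{dist}+n^{-1/2}\sum_w\operatorname{Ent}(\bar\nu_w),$$
where $\operatorname{Ent}$ is Shannon entropy. From now on, expectations are under $\nu$. Comparison with $\mu_L(\cdot\mid\mathcal B_L)$ gives
$$\mathrm{KL}(\nu\|\mu_L)\le2d^2\sqrt n,\qquad\mathbb E\operatorname{dist}\le2d^2n^{3/4}.\tag{5}$$

The minimizer has full support, because the last two terms of $\mathcal F$ have bounded derivatives. Stationarity gives $\nu\propto h\mu_L$, where
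$$\log h=-n^{-1/4}\operatorname{dist}+\tfrac12n^{-1/2}\sum_w\log\bar\nu_w(X_w).$$
A move changes at most two of the $X_w$, so it changes $h$ by a factor $1\pm\mathrm{negl}$. In particular, $\nu$ is tame. Substituting the formula for $h$ shows that, for every $\nu'$,
$$0\le\mathcal F(\nu')-\mathcal F(\nu)=\mathrm{KL}(\nu'\|\nu)-n^{-1/2}\sum_w\mathrm{KL}(\bar\nu'_w\|\bar\nu_w).$$
By Pinsker's inequality, every nonempty event $\mathcal A$ therefore satisfies
$$\sum_w\|\nu_w(\cdot\mid\mathcal A)-\nu_w\|_1^2\le8\sqrt n\,\log\frac1{\nu(\mathcal A)}.\tag{6}$$

Let $\mathcal I=n\log q-\operatorname{Ent}(\sigma\mid Y)$. The difference $\mathcal I-\mathbb Ei_L$ is a conditional relative entropy, so it lies between $0$ and $\mathrm{KL}(\nu\|\mu_L)$. Lemma 4.3 and (5) give
$$\mathcal I=K\pm n\cdot\mathrm{negl}.\tag{7}$$

**Step 2: belief propagation equations.** For $u\ne w$, let $\rho_{wu}$ be the ratio
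$$f_w(N(w)\cup\{u\})/f_w(N(w)\setminus\{u\}),$$
divided by its mean. Adding $uw$ to a star centered at $w$, and using admissibility, shows that $e^{-2}\le\rho_{wu}\le e^2$. Define vectors in $\mathbb R^q$ by
$$z_{wu}(a)=\mathbb E[\rho_{wu}\mathbf 1\{\sigma_w=a\}]-\frac1q,\qquad t_u(a)=\prod_{w\in H(u)}\big(1-\beta'z_{wu}(a)\big),$$
$$\pi_u=\frac{t_u}{\sum_at_u(a)},\qquad x_u=\pi_u-\frac1q,$$
where $\beta'=\beta/(1-\beta/q)\le1$. The vectors $z_{wu}$ are deterministic, while $x_u$ is a function of $H(u)$. Write $x_w^{-u}$ for $x_w$ computed after deleting $uw$. We claim the following for every $u$.

- **(A)** If an event $\mathcal E$ is determined by $(\sigma_{-u},Y)$, then
$$\mathbb E\,\big\|\nu(\sigma_u=\cdot\mid\mathbf 1_{\mathcal E},H(u),Y(u))-\pi_u\big\|_1=\mathrm{negl}.$$
- **(B)** Except with negligible probability over $(H(u),Y(u))$, all $w\in H(u)$ and $a\in[q]$ satisfy
$$\mathbb E[x_w^{-u}\mid\sigma_u=a,H(u),Y(u)]=\frac{\mathbb E[\rho_{wu}\kappa(a,\sigma_w)x_w]}{\mathbb E[\rho_{wu}\kappa(a,\sigma_w)]}\pm\mathrm{negl}.$$

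To prove both claims, put $Z=(\mathbf 1_{\mathcal E},Y(u))$. Call a value $\zeta$ of $Z$ *common* if its probability is at least $n^{-2\Delta_0}$ and $|Y(u)|\le\Delta_0/2$. The other values have negligible total probability. For common $\zeta$ and a possible hidden neighborhood $N$ with $|N|\le\Delta_0/2$, let
$$\mathcal A(N,a)=\{Z=\zeta,\ H(u)=N,\ \sigma_u=a\}.$$
Starting from $H(u)=\emptyset$ and using tameness gives $\nu(\mathcal A(N,a))\ge e^{-O(d\log n)}\ge e^{-d^2}$.

Call $w$ *typical for $(\zeta,N)$* if $\|\nu_w(\cdot\mid\mathcal A(N,a))-\nu_w\|_1\le n^{-1/8}$ for every $a$. By (6), at most $8qd^2n^{3/4}$ vertices are atypical.

List neighborhoods in increasing order. Restrict to common $Z$ and $|H(u)|\le\Delta_0/2$, and count the $w\in H(u)$ that are atypical for some initial segment of $H(u)\setminus\{w\}$, including the whole set. Deleting the hidden edge $uw$ preserves $Z$, and restoring it multiplies the probability by $O(p)$. The expected count is therefore $O(p\Delta_0qd^2n^{3/4})=\mathrm{negl}$. We may assume that there is no such $w$.

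Adding the hidden edge $uw$ is a bijection from $\mathcal A(N,a)$ to $\mathcal A(N\cup\{w\},a)$. Because $L$ is a product over vertices, this bijection multiplies probabilities by
$$c(\zeta,N,w)\,\rho_{wu}\,\kappa(a,\sigma_w)\,(1\pm\mathrm{negl}),\tag{8}$$
where the constant $c(\zeta,N,w)$ does not depend on $a$. If $w$ is typical, bounded functions of $(\sigma_w,H(w),Y(w))$ have the same expectation under $\nu$ and under $\nu(\cdot\mid\mathcal A(N,a))$, up to a negligible error. Since $\kappa\ge1/q$, taking $N=H(u)\setminus\{w\}$ proves (B). Similarly,
$$\frac{\nu(\mathcal A(N\cup\{w\},a))}{\nu(\mathcal A(N,a))}=c'(\zeta,N,w)\big(1-\beta'z_{wu}(a)\big)(1\pm\mathrm{negl}).$$
The probability $\nu(\mathcal A(\emptyset,a))$ is independent of $a$ up to a factor $1\pm\mathrm{negl}$. Adding the neighbors in increasing order proves (A).

Since $\rho_{wu}$ depends only on $H(w)\cup Y(w)$, claim (A) at $w$ also gives
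$$z_{wu}=\mathbb E[\rho_{wu}x_w]\pm\mathrm{negl}.\tag{9}$$

**Step 3: the beliefs are bounded.** Adding a marked edge in the same way gives
$$\nu(\sigma_w=a\mid uw\in Y)=\frac{\mathbb E[\rho_{uw}\rho_{wu}\mathbf 1\{\sigma_w=a\}]}{\mathbb E[\rho_{uw}\rho_{wu}]}\pm\mathrm{negl}.$$
Average (6) over the events that fix $X_u$, and use $\operatorname{Ent}(X_u)\le d^2$. On average over pairs, the law of $(X_u,X_w)$ is negligibly far from the product of its marginals. The displayed probability is therefore $1/q+z_{wu}(a)$, with negligible average error.

Each pair is marked with probability $\Omega(1/n)$, and $\mathbb E|Y(w)|^2=O(1)$. Subadditivity of entropy and Pinsker's inequality give $\sum_w\mathbb E\|\nu(\sigma_w=\cdot\mid Y)-1/q\|_1^2\le2\mathcal I$. By convexity and Cauchy–Schwarz,
$$\frac1n\sum_{u\ne w}\|\nu(\sigma_w=\cdot\mid uw\in Y)-1/q\|_1\le O(1)\sum_w\mathbb E\big[|Y(w)|\,\|\nu(\sigma_w=\cdot\mid Y)-1/q\|_1\big]=O(\sqrt{n\mathcal I}).$$
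By (7), the average of $\|z_{wu}\|_1$ over all pairs is $O(d^{-5})$.

The definition of $x_u$ gives $\|x_u\|_1=O(\sum_{w\in H(u)}\|z_{wu}\|_1)$. Hence the average of $\mathbb E\|x_u\|_1$ is $O(d^{-4})$. By (9), for *every* $u$, the average of $\|z_{wu}\|_1$ over $w$ is $O(d^{-4})$. Stochastic domination and a Chernoff bound now show that, outside a rare event,
$$\sum_{w\in H(u)}\min\{1,q\|z_{wu}\|_1\}\le q/10\quad\text{for all }u.\tag{10}$$

Assume (10). Since $z_{wu}(a)\ge-\min\{1/q,\|z_{wu}\|_1\}$, we have $t_u(a)\le e^{0.1}$. Since $t_u(a)\ge1-\sum_{w\in H(u)}z_{wu}(a)_+$, we have $\sum_at_u(a)\ge0.9q$. Both bounds persist when a neighbor is deleted. Consequently,
$$\pi_u(a)\le2/q,\qquad|x_w-x_w^{-u}|=O(|z_{uw}|/q).\tag{11}$$

Put $s_u=\sum_{w\in H(u)}z_{wu}$ and $V_u(a)=\sum_{w\in H(u)}z_{wu}(a)^2$. If $V_u(a)\le1/4$, expanding the logarithm gives $|t_u(a)-1|\le2|s_u(a)|+2V_u(a)$. Otherwise $|t_u(a)-1|\le1\le2\sqrt{V_u(a)}$. Centering and normalizing $t_u$ gives
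$$|x_u|^2\le O(q^{-2})\Big(|s_u|^2+\sum_{w\in H(u)}|z_{wu}|^2\Big).\tag{12}$$

**Step 4: the beliefs contract.** Let $\alpha_w^2=\mathbb E|x_w|^2$ and $\Psi=\frac1n\sum_w\alpha_w^2$. By (9), $|z_{wu}|\le O(\alpha_w)+\mathrm{negl}$. The last sum in (12) thus has expectation $O(d)\Psi+\mathrm{negl}$.

By (A), we may replace $\kappa(a,\sigma_w)$ on the right of (B) by $1-\beta\pi_w(a)$, which is $1-O(1/q)$ by (11). By (9), that side is then $z_{wu}+O(\alpha_w/q)+\mathrm{negl}$. Summing over neighbors and using (11) again gives
$$s_u=\mathbb E\Big[\sum_{w\in H(u)}x_w\ \Big|\ \sigma_u,H(u),Y(u)\Big]+O(1/q)\sum_{w\in H(u)}(\alpha_w+\alpha_u),$$
up to an error with negligible second moment. Let $x$ be the matrix with rows $x_w$. Jensen's inequality and tameness give
$$\frac1n\sum_u\mathbb E|s_u|^2\le\frac3n\mathbb E\|A_Hx\|_F^2+O(d^2/q^2)\Psi+\mathrm{negl}.\tag{13}$$

Let $H'$ be the hidden graph of a nearest configuration in $\mathcal B_L$. Outside a rare event, $\|(A_H-A_{H'})x\|_F^2\le2\Delta_0\operatorname{dist}$. Put $\bar x=\frac1n\sum_wx_w$. The spectral condition on $H'$ and (5) yield
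$$\frac1n\mathbb E\|A_Hx\|_F^2\le O(d)\Psi+O(d^2)\,\mathbb E|\bar x|^2+\mathrm{negl}.\tag{14}$$

The term $\mathbb E|\bar x|^2$ is negligible. Indeed, $\mathbb E\bar x$ is negligible by (A), (5), and the balance of the labels in $\mathcal B_L$. Applying (6) to $\mathcal A=\{\bar x(a)\ge\mathbb E\bar x(a)\}$ gives
$$\mathbb E|\bar x(a)-\mathbb E\bar x(a)|\le2\nu(\mathcal A)\sqrt{8n^{-1/2}\log(1/\nu(\mathcal A))}+\mathrm{negl}=\mathrm{negl}.$$
Combining (12)–(14), we obtain
$$\Psi\le O(d/q^2)\,\Psi+\mathrm{negl}.$$
For small $c_2$, this forces $\Psi=\mathrm{negl}$.

**Step 5: the information is negligible.** Apply (A) with $\mathcal E=\{\nu(\sigma_u=a\mid\sigma_{-u},Y)>1/q\}$. This gives
$$\mathbb E\big(\nu(\sigma_u=a\mid\sigma_{-u},Y)-1/q\big)_+\le\mathbb E|x_u(a)|+\mathrm{negl}.$$
Every distribution $\pi$ on $[q]$ satisfies $\log q-\operatorname{Ent}(\pi)\le q\sum_a(\pi(a)-1/q)_+$. By the chain rule for entropy,
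$$\mathcal I\le\sum_u\big(\log q-\operatorname{Ent}(\sigma_u\mid\sigma_{-u},Y)\big)\le n\big(q^{3/2}\sqrt\Psi+\mathrm{negl}\big)=n\cdot\mathrm{negl}.$$
Since $K/n=d^{-10}$, this contradicts (7) for large $b$. ∎

### 4.3 Proof of Theorem 4.1

Run the protocol on $\omega\sim\mu$. Let $L_t=\prod_vf_v^t$ be the likelihood after $t$ steps, let $i_t=i_{L_t}$, and let $T$ be the last step.

*Success requires crossing $K$.* From a successful output, select $s=\lceil n/C\rceil\ge n/d$ vertices of a largest color class. They span at most $Ds/2$ edges. On the event of Lemma 4.2, at least half of them share a label. The fraction of labelings with this property is at most $q2^sq^{-s/2}\le e^{-s}$. Given the transcript and $Y$, those with $i_T\le K$ have total probability at most $e^{K-s}=o(1)$.

Thus, with probability at least $1/2-o(1)$, the configuration is good and $i_T>K$. By Lemma 4.3, some time $t$ then satisfies $|i_t-K|=O(d)$.

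Since $T$ is arbitrary, we cannot apply Lemma 4.4 with a union bound over all steps. We instead divide time into *epochs*. The first begins at time $0$. A new one begins as soon as some quantity
$$\log\big(f_v^t(N)/f_v^t(\emptyset)\big),\qquad|N|\le\Delta_0,$$
differs by more than $1/n$ from its value at the start of the current epoch. The starting times are stopping times of the transcript.

*Information is stable within an epoch.* For graphs $G'$ of maximum degree at most $\Delta_0$, the ratio $L_t(G')/L_t(\emptyset)$ stays within a factor $e$ of its value at the start of the epoch. If $Y$ has maximum degree at most $\Delta_0/2$, these graphs supply at least half of $w_{L_t}(\sigma',Y)$, for every $\sigma'$ and $t$. So, for good $\omega$, the value $i_t$ stays within $2\log(2e)<4$ of its starting value. Hence, with probability at least $1/2-o(1)$,
$$\omega\in\mathcal B_{L_t}\quad\text{at the start }t\text{ of some epoch}.\tag{15}$$

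*There are few epochs.* Fix an input $G$ of maximum degree at most $\Delta_0$, a vertex $v$, and a list $N$ with $|N|\le\Delta_0$. The ratio
$$M_t=f_v^t(N)/f_v^t(N_G(v))$$
is a positive martingale with $M_0=1$. Replacing the list of $v$ by $N$ changes at most $2\Delta_0$ edges. By privacy, the relative entropy between the two transcript laws is at most $2\Delta_0$. The chain rule splits this relative entropy into nonnegative contributions from the vertices, and the contribution of $v$ is $\mathbb E\log(1/M_T)$.

Let $R_j$ be the ratio of the values of $M$ at successive epoch starts, with all times capped at $T$. Optional stopping gives $\mathbb ER_j=1$, so
$$\sum_j\mathbb E[R_j-1-\log R_j]=\mathbb E\log(1/M_T)\le2\Delta_0.$$
Every summand is nonnegative. Each new epoch forces $|\log R_j|\ge1/(2n)$ for some $(v,N)$, and then $R_j-1-\log R_j\ge1/(16n^2)$. Summing over $(v,N)$ bounds the expected number of epochs by $n^{O(\Delta_0)}\le e^{d^2}$.

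With probability $1-o(1)$, there are therefore at most $e^{2d^2}$ epochs. At the start of each one, Lemma 4.4 bounds the posterior probability of $\mathcal B_{L_t}$ by $e^{-\sqrt n}$. So (15) has probability at most
$$e^{2d^2-\sqrt n}+o(1)=o(1).$$
This is a contradiction. Hence (4) is false, and the theorem follows from $d=\Omega(k^2)$. ∎

## 5 Conclusion

Under pure local edge privacy with constant $\epsilon\le1$, polylogarithmic defect can be achieved with $\tilde O(\chi^2)$ colors on every graph. The exponent two is optimal for chromatic numbers between a large constant and a small fixed power of $n$.

Our protocol uses $\tilde O(n)$ rounds of simultaneous messages and exhaustive search. A polynomial-time version for all graphs would color $3$-colorable graphs properly with polylogarithmically many colors, because a $(C,D)$-defective coloring refines greedily to a proper $C(D+1)$-coloring. It remains open whether polylogarithmically many rounds suffice, and whether the lower bound extends to approximate privacy.
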